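# The Last Hypothesis of Exponentiated Gradient versus Gradient Descent on Noise-Free Examples

Claude

*Autonomous unpublished manuscript*

The worst-case loss bounds for gradient descent (GD) and exponentiated gradient (EG) guarantee that the average of the first $\ell$ hypotheses predicts well on a random instance. We ask how far this extends to the last hypothesis, for bounded noise-free examples and a fixed learning rate. Suppose that the instances are independent and have common second moments. With the learning rate recommended by the worst-case analysis, the last hypothesis of EG in $N$ dimensions then has expected square loss $O(\ln N/\sqrt{\ell})$, and the exponent $1/2$ cannot be improved. For every $\gamma<2$, some constant accuracy can take more than $(\ln N)^\gamma$ examples, where the average needs $O(\ln N)$. We find the exact exponent for every learning rate below twice the recommended one. For instances that are also identically distributed, the last hypothesis of EG can still be worse than the average by a small power of $\ell$, when $\ln N$ is a power of $\ell$. In that model the last hypothesis of GD always has the dimension-free rate $O(1/\ell)$.

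## 1. INTRODUCTION

An on-line linear prediction algorithm keeps a weight vector, called its hypothesis. At trial $t$ it applies the hypothesis $\mathbf w_t$ to an instance $\mathbf x_t\in\mathbf R^N$, is told the outcome $y_t$, and pays $(y_t-\mathbf w_t\cdot\mathbf x_t)^2$. We study the *noise-free* case, in which $y_t=\mathbf u\cdot\mathbf x_t$ for a fixed target $\mathbf u$.

Kivinen and Warmuth (1997) introduced the EG algorithm for this problem and compared it with GD. If $\mathbf u$ is a probability vector and the instances are in $[-1,1]^N$, the total loss of EG is at most $2\ln N$. In their Section 8 they turn such bounds into guarantees for a single hypothesis by averaging $\mathbf w_1,\dots,\mathbf w_\ell$. On random examples the average has expected loss at most

$$\frac{2\ln N}{\ell}.\tag{1.1}$$

They observe that the last hypothesis need not be the best one, but their counterexample relies on noise. Without noise, no update moves the hypothesis away from the target in relative entropy. One might therefore hope to improve (1.1) by dropping the averaging.

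The answer is different for the two algorithms. We scale the learning rate $\alpha$ so that the worst-case analysis recommends $\alpha=1$, and we allow $0<\alpha<2$. The conversion by averaging needs only that the second moments of the instances, given the past, stay fixed. Under this assumption we prove that the last hypothesis of EG has expected loss at most

$$\frac{4\ln N}{\alpha(2-\alpha)\,\ell^{\,1-\alpha/2}}.\tag{1.2}$$

Our main construction shows that the exponent in (1.2) is exact for every $\alpha$. It has independent instances with common second moments and a single relevant variable. For $\alpha=1$, the exponent of $\ln N$ in the number of examples needed thus rises from 1 to 2.

In that construction the fourth moments change over time. A second construction has independent, identically distributed (i.i.d.) instances. There the last hypothesis is worse than the average by a factor $\ell^{c}$, where $c>0$ is small and depends on $\alpha$. In both constructions $\ell$ is a power of $\ln N$. In contrast, we prove that on i.i.d. examples the last hypothesis of GD matches the bound for its average, up to a factor that depends only on $\alpha$.

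The closest earlier results concern GD on noise-free data. Varre *et al.* (2021) obtained the rate $\ln\ell/\ell$ with a learning rate of order $1/\ln\ell$. For $\alpha=1$, Evron *et al.* (2025) obtained $\ell^{-1/4}$. Attia *et al.* (2025) obtained the exponent $1-\alpha/2$ for Euclidean updates on smooth convex losses. The best earlier exponent we know for the square loss with $\alpha=1$ is about $3/4$ (Dereziński and Dong, 2026). For mirror descent, which includes EG, Liu and Zhou (2024) bound the last iterate under additive gradient noise, with learning rates that tend to zero. The lower bounds of Harvey *et al.* (2019) separate the last iterate from the average by a logarithmic factor and use nonsmooth losses. We know of no earlier polynomial separation for EG with the square loss.

Section 2 fixes the notation. Section 3 proves the upper bounds and Section 4 the lower bounds. These two sections can be read in either order, and each opens with a description of its method.

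## 2. PRELIMINARIES

Let $g_t=y_t-\mathbf w_t\cdot\mathbf x_t$. Both algorithms begin with a start vector $\mathbf w_1=\mathbf s$. The GD algorithm uses the update

$$\mathbf w_{t+1}=\mathbf w_t+\alpha g_t\mathbf x_t,$$

and for it we assume $\|\mathbf x_t\|_2\le1$. The EG algorithm uses the update

$$w_{t+1,i}=\frac{w_{t,i}\,e^{\alpha g_tx_{t,i}}}{\sum_jw_{t,j}\,e^{\alpha g_tx_{t,j}}}.$$

For EG we assume that $\mathbf x_t\in[-1,1]^N$, that $\mathbf u$ and $\mathbf s$ are probability vectors, and that $\mathbf s$ has positive components. Other ranges of the instances are handled by scaling. In the notation of Kivinen and Warmuth, $\alpha=2\eta$. Throughout, the outcomes are noise-free and

$$0<\alpha<2,\qquad\beta=1-\alpha/2.$$

The relative entropy is $d(\mathbf v,\mathbf w)=\sum_iv_i\ln(v_i/w_i)$. For the uniform start vector, $d(\mathbf u,\mathbf s)\le\ln N$.

A random sequence of instances has *fixed second moments* if there is a matrix $H$ such that

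$$\mathrm E(\mathbf x_t\mathbf x_t^{\mathrm T}\mid\mathbf x_1,\dots,\mathbf x_{t-1})=H\quad\text{for all }t.$$

This includes every i.i.d. sequence. Write $\langle\mathbf v,\mathbf v'\rangle=\mathbf v^{\mathrm T}H\mathbf v'$. The expected loss of a hypothesis $\mathbf w$ on a fresh instance is the same at every trial, namely

$$\mathrm{InstLoss}(\mathbf w)=\langle\mathbf u-\mathbf w,\mathbf u-\mathbf w\rangle.$$

We put $\mathbf e_t=\mathbf u-\mathbf w_t$ and

$$r_{k,t}=\mathrm E\langle\mathbf e_k,\mathbf e_t\rangle,\qquad r_t=r_{t,t}=\mathrm E\,\mathrm{InstLoss}(\mathbf w_t)=\mathrm E\,g_t^2.$$

## 3. UPPER BOUNDS FOR THE LAST HYPOTHESIS

### 3.1. Basic Method

For both algorithms, the expected progress towards the target at trial $t$ is at least a constant times $r_t$, and the total progress is bounded. We must limit the share of the progress that falls on the last trial.

For GD, the second moments of $\mathbf e_t$ evolve by a fixed linear map, and we show that consecutive powers of this map are close. For EG, we measure progress towards the algorithm's own hypotheses. Using an earlier hypothesis as the comparison vector is a standard device (Zhang, 2004; Shamir and Zhang, 2013). To reach the exact exponent we also use a *later* hypothesis, although it depends on the examples on which it is evaluated.

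### 3.2. A Bound for GD

We use the following characterization of Ritt operators.

**LEMMA 3.1** (Nagy and Zemánek, 1999; Lyubich, 1999). *For a bounded linear operator $T$ on a complex Banach space, the following are equivalent.*

(a) *For some $M_1$ and all $n\ge1$, we have $\|T^n\|\le M_1$ and $n\|T^n-T^{n-1}\|\le M_1$.*

(b) *For some $M_2$ and all $|z|>1$, the operator $z-T$ is invertible and $|z-1|\,\|(z-T)^{-1}\|\le M_2$.*

Each constant can be bounded in terms of the other alone. Otherwise the direct sum of a sequence of counterexamples, with the supremum norm, would violate the lemma. The proof below is modeled on perturbation arguments for positive semigroups (see Arendt and Rhandi, 1991).

**THEOREM 3.2.** *There is a constant $C_\alpha$, depending only on $\alpha$, such that on noise-free i.i.d. examples GD satisfies*

$$r_\ell\le C_\alpha\|\mathbf u-\mathbf s\|_2^2/\ell\quad\text{for all }\ell\ge1.$$

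*Proof.* Give the complex $N\times N$ matrices the trace norm $\|\cdot\|_{\rm tr}$. Let $B=I-\alpha H$ and $Z=\mathbf x\mathbf x^{\mathrm T}-H$, where $\mathbf x$ is a random instance. Define

$$T_0(\Sigma)=B\Sigma B,\qquad T_1(\Sigma)=\alpha^2\,\mathrm E(Z\Sigma Z),\qquad T=T_0+T_1.$$

Since $\mathbf e_{t+1}=(I-\alpha\mathbf x_t\mathbf x_t^{\mathrm T})\mathbf e_t$, the matrices $\Sigma_t=\mathrm E\,\mathbf e_t\mathbf e_t^{\mathrm T}$ satisfy $\Sigma_{t+1}=T(\Sigma_t)$.

The eigenvalues of $B$ lie in $[1-\alpha,1]$. Hence $\|B\|\le1$, and $n\|B^n-B^{n-1}\|$ is bounded in terms of $\alpha$. As $\|T_0^n-T_0^{n-1}\|\le2\|B^n-B^{n-1}\|$, the operator $T_0$ satisfies (a), and therefore (b), with constants depending only on $\alpha$.

We have $\mathrm EZ^2\preceq H-H^2$, and every nonzero eigenvalue $\lambda$ of $H$ satisfies

$$\alpha^2\sum_{n\ge0}(1-\alpha\lambda)^{2n}(\lambda-\lambda^2)=\frac{\alpha(1-\lambda)}{2-\alpha\lambda}\le\frac\alpha2.$$

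For a matrix $\Sigma=\mathbf a\mathbf b^*$ of rank one, the Cauchy–Schwarz inequality now gives

$$\sum_{n\ge0}\|T_1T_0^n\Sigma\|_{\rm tr}\le\alpha^2\sum_{n\ge0}\mathrm E\,\|ZB^n\mathbf a\|_2\|ZB^n\mathbf b\|_2\le\frac\alpha2\|\Sigma\|_{\rm tr}.$$

By the singular value decomposition, the outer inequality holds for all $\Sigma$. Expanding $(z-T_0)^{-1}$ in powers of $T_0$, we get $\|T_1(z-T_0)^{-1}\|\le\alpha/2$ for $|z|>1$. The factorization

$$z-T=\bigl(I-T_1(z-T_0)^{-1}\bigr)(z-T_0)$$

then shows that $z-T$ is invertible, with $\|(z-T)^{-1}\|\le\|(z-T_0)^{-1}\|/\beta$. So $T$ satisfies (b), and hence (a), with constants depending only on $\alpha$. Finally,

$$\alpha(2-\alpha)r_\ell\le\operatorname{tr}\Sigma_\ell-\operatorname{tr}\Sigma_{\ell+1}\le\|T^{\ell-1}-T^\ell\|\,\|\mathbf u-\mathbf s\|_2^2.\qquad∎$$

### 3.3. A Bound for EG

In this subsection the instances have fixed second moments. For every probability vector $\mathbf v$, the update rule gives

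$$d(\mathbf v,\mathbf w_t)-d(\mathbf v,\mathbf w_{t+1})=\alpha g_t(\mathbf v-\mathbf w_t)\cdot\mathbf x_t-d(\mathbf w_t,\mathbf w_{t+1}).\tag{3.1}$$

By Hoeffding's lemma, $d(\mathbf w_t,\mathbf w_{t+1})\le\alpha^2g_t^2/2$. Therefore

$$P_t:=r_t-\alpha^{-1}\,\mathrm E\,d(\mathbf w_t,\mathbf w_{t+1})\ge\beta r_t.\tag{3.2}$$

**LEMMA 3.3.** *For $1\le k\le\ell$,*

$$\sum_{t=1}^\ell P_t\le\frac{d(\mathbf u,\mathbf s)}\alpha\qquad\text{and}\qquad\sum_{t=k}^\ell P_t\le\sum_{t=k}^\ell r_{k,t}.$$

*Proof.* For $\mathbf v=\mathbf u$, the right-hand side of (3.1) has expectation $\alpha P_t$. For $\mathbf v=\mathbf w_k$ and $t\ge k$, it has expectation $\alpha(P_t-r_{k,t})$. In both cases the left-hand sides telescope. ∎

By convexity, the first inequality bounds the expected loss of the average hypothesis by $d(\mathbf u,\mathbf s)/(\alpha\beta\ell)$. We next compare with a later hypothesis.

**LEMMA 3.4.** *For $1\le j\le t$, we have $\sum_{k=j}^tr_{k,t}\le\beta^{-1}\sum_{k=j}^tP_k$.*

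*Proof.* All sums over $k$ in this proof run from $j$ to $t-1$. The vectors $\mathbf n_k=g_k\mathbf x_k-H\mathbf e_k$ are martingale differences. Put $\mathbf z=\alpha\sum_k\mathbf n_k$. Adding (3.1) over these trials with $\mathbf v=\mathbf w_t$ gives

$$d(\mathbf w_t,\mathbf w_j)+\sum_kd(\mathbf w_k,\mathbf w_{k+1})=\alpha\sum_k\langle\mathbf e_k,\mathbf e_k-\mathbf e_t\rangle+\mathbf w_t\cdot\mathbf z-\alpha\sum_k\mathbf w_k\cdot\mathbf n_k.\tag{3.3}$$

The last sum has expectation zero. By Jensen's inequality,

$$\mathbf w_t\cdot\mathbf z\le d(\mathbf w_t,\mathbf w_j)+\ln\sum_iw_{j,i}e^{z_i}.\tag{3.4}$$

We bound the logarithm with the inequality $e^{p-p^2/6}\le1+p+p^2/3$ of Delyon (2009). It holds for all real $p$, because the derivative of $\ln(1+p+p^2/3)-p+p^2/6$ is $p^3/(9+9p+3p^2)$, which has the sign of $p$. Taking $p=\alpha g_kx_{k,i}$ shows that, given the trials before $k$,

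$$\exp\Bigl(\alpha n_{k,i}-\tfrac16\alpha^2g_k^2-\tfrac13\alpha^2\langle\mathbf e_k,\mathbf e_k\rangle\Bigr)$$

has expectation at most 1. We multiply over $k$, average over $i$ with the weights $w_{j,i}$, and apply Jensen's inequality to the logarithm. This gives

$$\mathrm E\ln\sum_iw_{j,i}e^{z_i}\le\frac{\alpha^2}2\sum_kr_k.$$

Substitute (3.4) into (3.3). The terms $d(\mathbf w_t,\mathbf w_j)$ cancel, and taking expectations yields

$$\sum_kr_{k,t}\le\sum_k\Bigl(P_k+\frac\alpha2r_k\Bigr)\le\frac1\beta\sum_kP_k,$$

where the last step uses (3.2). It remains to add $r_{t,t}\le P_t/\beta$. ∎

A weighted combination of the two lemmas eliminates every trial but the last.

**THEOREM 3.5.** *On noise-free examples whose instances have fixed second moments, EG satisfies*

$$r_\ell\le\frac{2\,d(\mathbf u,\mathbf s)}{\alpha\beta\,\ell^{\beta}}\quad\text{for all }\ell\ge1.$$

*Proof.* For $\ell=1$, use Lemma 3.3 and (3.2). Let $\ell\ge2$ and $0=v_0\le v_1\le\dots\le v_\ell$. Multiplying Lemma 3.4 by $v_j-v_{j-1}$ and adding over $j\le t$ gives $\sum_{k\le t}v_kr_{k,t}\le\beta^{-1}\sum_{k\le t}v_kP_k$. With the second inequality of Lemma 3.3, we get

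$$\sum_{k=1}^\ell v_k\sum_{t=k}^\ell P_t\le\sum_{k\le t\le\ell}v_kr_{k,t}\le\frac1\beta\sum_{k=1}^\ell(\ell-k+1)v_kP_k.$$

Let $V_t=1+v_1+\dots+v_t$. Adding the first inequality of Lemma 3.3 gives

$$\sum_{t=1}^\ell\Bigl(V_t-\frac{(\ell-t+1)v_t}\beta\Bigr)P_t\le\frac{d(\mathbf u,\mathbf s)}\alpha.\tag{3.5}$$

For $t<\ell$ choose $V_t=V_{t-1}/(1-\beta/(\ell-t+1))$, so that $v_t=\beta V_t/(\ell-t+1)$. These $v_t$ increase, and the corresponding coefficients in (3.5) vanish. Moreover,

$$V_{\ell-1}=\prod_{n=2}^\ell(1-\beta/n)^{-1}\ge(\ell/2)^\beta.$$

Choose $v_\ell=v_{\ell-1}=\beta V_{\ell-1}/2$. The coefficient of $P_\ell$ is then $(1+\beta)V_{\ell-1}/2$, which is at least $\ell^\beta/2$ since $2^\beta\le1+\beta$. Now apply (3.2). ∎

The reduction of Kivinen and Warmuth from EG$^\pm$ to EG carries this bound over to targets with weights of both signs.

## 4. LOWER BOUNDS

### 4.1. Basic Method

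Consider a large block of irrelevant variables that take independent random signs. The signs cancel in the prediction. In the update, however, they multiply the total weight of the block by about $\cosh(\alpha g_t)$. The block is thus rewarded for being random on the examples on which the algorithm errs. We use this reward to pass the lead along a chain of blocks, each predicting worse than the one before and leading for a shorter time. Second-order terms of this kind are familiar from stochastic replicator dynamics (Fudenberg and Harris, 1992).

In this section EG has the uniform start vector, and the target is the $N$th unit vector. We take $x_{t,N}=y_t=0$. This is only a normalization, since adding the same number to the outcome and to all variables does not affect the weights.

The other variables are divided into blocks $b=0,\dots,J$. At each trial we draw a *type* $\omega_t$ and uniform signs $\xi_{t,i}$, all independently. Variable $i$ of block $b$ gets the value

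$$x_{t,i}=m_b(\omega_t)+\sigma_{t,b}(\omega_t)\,\xi_{t,i},$$

where $m_b$ and $\sigma_{t,b}$ are nonnegative functions with sum at most 1. Define the *score* of a block, its relative weight, and the prediction made from the block means by

$$\Theta_{t,b}=\ln\sum_{i\in\text{block }b}\exp\Bigl(\alpha\sum_{t'<t}g_{t'}x_{t',i}\Bigr),\qquad W_{t,b}=\frac{e^{\Theta_{t,b}}}{\sum_{b'}e^{\Theta_{t,b'}}},\qquad f_t=\sum_bW_{t,b}\,m_b(\omega_t).$$

Averaging over the signs of a fresh instance shows that

$$\mathrm{InstLoss}(\mathbf w_t)\ge(1-w_{t,N})^2\;\mathrm E_\omega\Bigl(\sum_bW_{t,b}\,m_b(\omega)\Bigr)^2.\tag{4.1}$$

The next lemma says that the signs do average out while the total loss is small compared to $\ln N$. Its proof is a second moment argument, given in the Appendix.

**LEMMA 4.1.** *Let $\ell$ be sufficiently large, $J<\ell$, $L\ge\ln\ell$, and $\ln N\ge18L$. Let $\pi_0,\dots,\pi_J\in[-L,0]$. The block sizes can be chosen so that $\Theta_{1,b}=\pi_b+O(\ell^{-2})$ up to a common additive constant, and so that the following holds with probability at least $1-16/\ell$. For every $t\le\ell$ with $\sum_{t'<t}f_{t'}^2\le L$, we have $w_{t,N}\le\ell^{-2}$ and, for all $b$,*

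$$\Theta_{t+1,b}-\Theta_{t,b}=-\alpha f_t\,m_b(\omega_t)+\ln\cosh\bigl(\alpha f_t\,\sigma_{t,b}(\omega_t)\bigr)+O(\ell^{-2}).\tag{4.2}$$

Below we take $L=\ell^a/18$ for a constant $a$. Asymptotic notation refers to $\ell\to\infty$, with constants depending only on $\alpha$ and $a$.

### 4.2. Independent Instances

Here we switch off the reward of each block at a prescribed time, by moving its randomness to types on which the algorithm makes almost no error. This leaves all second moments unchanged.

**THEOREM 4.2.** *Let $0<\alpha<2$ and $1-\alpha/2<a<1$. There is an $\varepsilon>0$ with the following property. For all sufficiently large $\ell$ and all $N\ge\exp(\ell^a)$, there are independent instances in $[-1,1]^N$ with fixed second moments, and noise-free outcomes given by one variable, on which EG with the uniform start vector has $\mathrm{InstLoss}(\mathbf w_\ell)\ge\varepsilon$ with probability $1-o(1)$.*

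*Proof.* *Constants.* Fix $\beta<a_1<a_2<a$. For $0<c<1$ and $q>1$, put

$$h=\ln\cosh(\alpha c(1-c)),\qquad M=q^{1-a_2}.$$

We have $h/(\alpha c^2)\to\alpha/2$ as $c\to0$. We can therefore take $c$ so small and $q$ so close to 1 that

$$1-\frac h{\alpha c^2M}\le a_1,\qquad a_1M<1,\qquad\sum_{n\ge1}q^{-n}(1-a_1M^n)=\frac1{q-1}-\frac{a_1}{q^{a_2}-1}>0.$$

The terms of this series are first positive and then negative. Hence all its nonempty partial sums are at least some $\gamma>0$.

*The instances.* Let $J$ be the largest integer with $q^J\le\ell/\ln^3\ell$. Divide the $\ell$ trials into consecutive phases $k=0,\dots,J$. Up to rounding, their lengths $s_k$ are proportional to $q^{-k}$. Put $p_k=M^{k-J}/2$. Then

$$s_kp_k=\Theta\bigl(q^{a_2(J-k)}\ln^3\ell\bigr).\tag{4.3}$$

The type is uniform on $[0,1]$. Let $\pi_b=-3b\ln\ell$ and $m_b(\omega)=c\,\mathbf 1\{\omega\le p_b\}$. For a trial $t$ in phase $k$, let

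$$\sigma_{t,b}(\omega)=\begin{cases}(1-c)\,\mathbf 1\{\omega\le1/2\}&\text{if }b\ge k,\\(1-c)\,\mathbf 1\{\omega>1/2\}&\text{if }b<k.\end{cases}$$

For variables $i$ and $i'$ in blocks $b$ and $b'$, we have

$$\mathrm E\,x_{t,i}x_{t,i'}=c^2\min(p_b,p_{b'})+\tfrac12(1-c)^2\,\mathbf 1\{i=i'\},$$

which does not depend on $t$.

*Two likely events.* For a trial $t$ in phase $k>b$, define

$$X_{t,b}=h\,\mathbf 1\{\omega_t\le p_{k-1}\}-\alpha c^2\,\mathbf 1\{p_b<\omega_t\le p_k\}.$$

For fixed $b$ these variables are independent and bounded, and

$$\mathrm EX_{t,b}\ge\alpha c^2p_b(1-a_1M^{k-b}).$$

Sum them from the start of phase $b+1$ up to the end of that phase or any later trial. The sum of the lower bounds is monotone within each phase, so the expectation is at least $\alpha c^2\gamma s_bp_b-O(J)$. By (4.3), the variance is $O(s_bp_b)$. Bernstein's inequality and a union bound show that, with probability $1-o(1)$, all these sums are $\Omega(\ln^3\ell)$.

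Call a trial in phase $k$ *active* if $\omega_t\le p_k$. By (4.3), the expected number of active trials is $o(L)$. So with probability $1-o(1)$ there are at most $L-1$ of them. Assume that both events and the conclusion of Lemma 4.1 hold.

*The invariant.* We show by induction that at each trial $t$, with $k$ denoting its phase,

$$\sum_{b\notin\{k-1,k\}}W_{t,b}\le\ell^{-2}.\tag{4.4}$$

We always have $0\le f_t\le c$. At a trial satisfying (4.4), we also have $f_t\le\ell^{-2}$ if $\omega_t>p_k$, and $f_t=c-O(\ell^{-2})$ if $k\ge1$ and $\omega_t\le p_{k-1}$. Thus $\sum f_t^2$ stays below $L$ as long as (4.4) has held, and (4.2) applies. It has two consequences at such a trial.

1. All blocks $b\ge k$ get the same increment, up to $O(\ell^{-2})$. Indeed, their functions $m$ and $\sigma$ agree for $\omega\le p_k$, and for other types all increments are $O(\ell^{-2})$.
2. For $b<k$, the difference $\Theta_{t,J}-\Theta_{t,b}$ increases by at least $X_{t,b}-O(\ell^{-2})$. Indeed, for $\omega_t\le p_k$ block $b$ gets no reward, while block $J$ gets $h-O(\ell^{-2})$ if $\omega_t\le p_{k-1}$. The first terms in (4.2) differ by at most $\alpha c^2$, and only if $\omega_t>p_b$.

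Suppose that (4.4) has held before trial $t$, which lies in phase $k$. For $b>k$, the first consequence gives

$$\Theta_{t,b}-\Theta_{t,k}=\pi_b-\pi_k+O(1/\ell),$$

so $W_{t,b}\le2\ell^{-3}$. For $b\le k-2$, phase $b+1$ is over, and the two consequences give

$$\Theta_{t,J}-\Theta_{t,b}\ge\pi_J-\pi_b+\Omega(\ln^3\ell)\ge3\ln\ell,$$

since $\pi_b-\pi_J=O(\ln^2\ell)$. So $W_{t,b}\le\ell^{-3}$. As $J=O(\ln\ell)$, (4.4) follows.

Trial $\ell$ lies in phase $J$. By (4.1) and (4.4),

$$\mathrm{InstLoss}(\mathbf w_\ell)\ge(1-o(1))\,c^2p_{J-1}\ge\frac{c^2}{4M}.\qquad∎$$

Taking $N=\lceil\exp(\ell^a)\rceil$ shows that the exponent $\beta$ in Theorem 3.5 cannot be replaced by any larger number, whatever the constant in front.

### 4.3. Identically Distributed Instances

With i.i.d. instances, each block is random on a fixed set of types. We therefore move the errors of the algorithm instead. They form a wave that travels over the types and grows as it goes. Each block is random on one more type than its predecessor, and it takes the lead as the crest of the wave reaches that type.

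**THEOREM 4.3.** *Let $0<\alpha<2$ and $0<a<1$. There is a $c>0$ with the following property. For all sufficiently large $\ell$ and $N=\lceil\exp(\ell^a)\rceil$, there are i.i.d. instances in $[-1,1]^N$, and noise-free outcomes given by one variable, on which EG with the uniform start vector has*

$$\mathrm{InstLoss}(\mathbf w_\ell)\ge\ell^{\,c}\cdot\frac{\ln N}\ell$$

*with probability $1-o(1)$.*

*Proof.* *The wave.* Put

$$\kappa=\frac\alpha{32},\qquad\mu=\sqrt{\frac{1-\kappa}{1+\kappa}},\qquad\lambda=\frac1{\sqrt{1-\kappa^2}},\qquad\rho_k=\lambda^{2k}.$$

Then $\lambda\mu=1/(1+\kappa)$ and $\mu/\lambda=1-\kappa$. The type $\omega$ is an integer with $\Pr(\omega=j)=\kappa\mu^{2|j|}$. For $b\ge0$ let $\phi_b(j)=\lambda^b\mu^{|j-b|-|j|}$. Summing the geometric series gives

$$\mathrm E\,\phi_k\phi_b=\rho_{\min(k,b)}\,\frac{1+n\kappa}{(1+\kappa)^n},\qquad n=|k-b|.\tag{4.5}$$

This is at most $\rho_{\min(k,b)}$, with equality for $n\le1$. For a function $\psi$ of the type, define the *drift*

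$$A_b(\psi)=\mathrm E\bigl(-\psi\phi_b+4\kappa\,\psi^2\,\mathbf 1\{\omega\le b\}\bigr).$$

It has the following properties.

- (P1) If $\psi$ is a convex combination of $\phi_0,\dots,\phi_k$, then $|A_b(\psi)|\le\rho_k$ for all $b$.
- (P2) If $b\ge k$, then $A_b(\phi_k)\ge A_k(\phi_k)$.
- (P3) If $\psi$ is a convex combination of $\phi_{k-1}$ and $\phi_k$, then $A_k(\psi)-A_{k-1}(\psi)\ge2\kappa^2\rho_k$.

The first two follow directly from (4.5). For the third, (4.5) gives

$$\mathrm E\,\psi(\phi_k-\phi_{k-1})\le\rho_k-\rho_{k-1}=\kappa^2\rho_k.$$

Also $\psi(k)\ge\phi_{k-1}(k)$, so $4\kappa\Pr(\omega=k)\,\psi(k)^2\ge4\kappa^2(1-\kappa)^2\rho_k\ge3\kappa^2\rho_k$.

*An ideal schedule.* Let $q=32/\kappa^2$, $\nu=\min(a,1-a)/2$, and $\delta=\ell^{-\nu}$. Let $J$ be the largest integer with $q^J\le\ell^{\nu/5}$. We measure time by $\tau\in[0,1]$. Phase $k$ starts at $\tau_k=1-q^{-k}$, and the last phase, $k=J$, ends at 1. Thus phase $k$ has length between $q^{-k}/2$ and $q^{-k}$.

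Define continuous ideal scores $\bar\theta_b$ with slope $A_b(\phi_k)$ in phase $k$. Fix their initial values by $\bar\theta_0(0)=0$ and $\bar\theta_k(\tau_k)=\bar\theta_{k-1}(\tau_k)$. In phase $k$, let $D_b=\bar\theta_k-\bar\theta_b$ be the deficit of block $b$. It is continuous, vanishes in phase $b$, and has slope at most $2\rho_k$ in absolute value in phase $k$. By (P2) it is nonincreasing before phase $b$. In particular, $-4\le\bar\theta_b(0)\le0$.

Up to the midpoint of phase $b-1$, (P3) gives $D_b\ge2\kappa^2q^{1-b}/4\ge16q^{-J}$. In phase $b+1$ the deficit increases, and by the midpoint it has reached

$$2\kappa^2\rho_{b+1}q^{-b-1}/4=16\rho_{b+1}q^{-b-2}.$$

The later phases take away at most $\sum_{k\ge b+2}2\rho_kq^{-k}\le8\rho_{b+1}q^{-b-2}$.

For $1\le k\le J$, let *stage* $k$ run from the midpoint of phase $k-1$ to the midpoint of phase $k$. Extend the first stage back to 0 and the last up to 1. We have shown that

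$$D_b\ge8q^{-J}\quad\text{throughout stage }k,\text{ for all }b\notin\{k-1,k\}.\tag{4.6}$$

*The instances.* Let $K=\ell^a/\ln\ell$ and $\epsilon^2=K/(\alpha\ell)$. Take

$$m_b=\epsilon\phi_b,\qquad\sigma_{t,b}(\omega)=\tfrac12\mathbf 1\{\omega\le b\},\qquad\pi_b=K\bar\theta_b(0).$$

Since $\phi_b\le(1-\kappa)^{-J}\le\ell^{\nu/5}$ and $\epsilon=O(\ell^{-\nu})$, these choices are admissible for large $\ell$. The instances are i.i.d.

Trial $t$ occupies the times $(t-1)/\ell\le\tau<t/\ell$, and we assign it to the stage in which it begins. At these times put $\psi_\tau=\sum_bW_{t,b}\phi_b$. Define

$$\theta_b(\tau)=\bar\theta_b(0)+\int_0^\tau A_b(\psi_{\tau'})\,d\tau'.$$

Since $\ln\cosh z=z^2/2+O(z^4)$, the right-hand side of (4.2), divided by $K$, equals

$$\frac1\ell\Bigl(-\psi_\tau\phi_b+4\kappa\psi_\tau^2\,\mathbf 1\{\omega\le b\}\Bigr)(\omega_t)+O(\ell^{-1-6\nu/5}).$$

The main term has conditional expectation $A_b(\psi_\tau)/\ell$ and absolute value at most $\ell^{2\nu/5-1}$. By Azuma's inequality, with probability $1-o(1)$ all its centered partial sums, for all $b$, are at most $\ell^{2\nu/5-1/2}\ln\ell=o(\delta)$ in absolute value.

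Consider also the sum over all trials of $m_{k-1}(\omega_t)^2+m_k(\omega_t)^2$, where $k$ is the stage of the trial. Its expectation is $O(K)=o(L)$, so with probability $1-o(1)$ it is at most $L-1$. Assume that both events and the conclusion of Lemma 4.1 hold.

As long as $\sum f_t^2\le L$, the scores $\Theta_{t,b}/K$ are then within $\delta$ of $\theta_b(\tau)$, up to a common constant. A block whose $\theta$ value trails that of another by $3\delta$ has weight at most $e^{-K\delta}$. We call such a block *negligible*. Since $e^{-K\delta}$ is smaller than any power of $\ell$, removing the negligible blocks from $\psi_\tau$ and renormalizing changes each drift by at most $\delta$.

*The algorithm follows the schedule.* Define the *discrepancy* as $\max_b|\theta_b-\bar\theta_b|$. Let $\tau^*$ be the first time it reaches $q^{-J}$, or 1 if there is no such time. We argue up to time $\tau^*$.

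By induction over the trials, $\sum f_t^2\le L$ holds and all blocks other than $k-1$ and $k$ are negligible in stage $k$. Indeed, the first statement and (4.6) imply the second. The second gives $f_t^2\le m_{k-1}(\omega_t)^2+m_k(\omega_t)^2+1/\ell$, which maintains the first.

Suppose that the discrepancy at the start of stage $k$ is at most $R$, where $R\ge\delta$. By (P3), both

$$\Delta=\theta_k-\theta_{k-1}\qquad\text{and}\qquad\bar\Delta=\bar\theta_k-\bar\theta_{k-1}$$

increase at rate at least $\kappa^2\rho_k$ during the stage.

While both are at most $-3\delta$, both systems have the drifts $A_b(\phi_{k-1})$, up to $\delta$, and the discrepancy is at most $2R$. When this period ends, or at the start of the stage if the period is empty, both differences are at least $-7R$. After a further time $10R/(\kappa^2\rho_k)$, both are at least $3\delta$. From then on both systems have the drifts $A_b(\phi_k)$, up to $\delta$. In the intermediate window the drifts differ by at most $2\rho_k+\delta$, by (P1). Throughout the stage the discrepancy is therefore at most

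$$R+\delta+20R/\kappa^2\le qR.$$

Starting from $R=\delta$, we see that the discrepancy never exceeds $q^J\delta<q^{-J}$. Hence $\tau^*=1$.

At trial $\ell$, all blocks except $J-1$ and $J$ are thus negligible. By (4.1) and (4.5),

$$\mathrm{InstLoss}(\mathbf w_\ell)\ge\frac{\epsilon^2\rho_{J-1}}2=\frac{\rho_{J-1}}{2\alpha\ln\ell}\cdot\frac{\ell^a}\ell.$$

The theorem follows for any $0<c<2\nu\ln\lambda/(5\ln q)$. ∎

## 5. CONCLUSIONS

On noise-free i.i.d. examples with a fixed learning rate, averaging can be dropped from the bound for GD at the cost of a constant factor. It cannot be dropped from the bound for EG. The cause is random irrelevant variables. They add only logarithmically to the total loss of EG, but they can concentrate a disproportionate part of it on a prescribed trial.

For instances with fixed second moments, the exponent $1-\alpha/2$ is exact. For i.i.d. instances we have shown only that the best exponent lies in $[1-\alpha/2,1)$. The constant $c$ in Theorem 4.3 is very small, and we have not tried to optimize it.

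Our lower bounds use a number of variables exponential in a power of $\ell$. It remains open whether a polynomial gap occurs on i.i.d. examples with $N$ polynomial in $\ell$, and whether the lower bounds hold for EG$^\pm$. They also concern a fixed $\alpha$. If $\ell$ is known in advance, Theorem 3.5 with $\alpha=1/\ln\ell$ brings the last hypothesis within a factor $O(\ln\ell)$ of (1.1).

## APPENDIX

*Proof of Lemma 4.1.* Divide the $N-1$ variables among the blocks in proportion to $e^{\pi_b}$, rounding each size $n_b$ up or down. Then $n_b\ge(N-1)e^{-L}/\ell-1\ge\ell^7e^{8L}$, and $\Theta_{1,b}=\ln n_b$ is as claimed.

Within block $b$, the weights are proportional to

$$Y_{t,i}=\exp\Bigl(\alpha\sum_{t'<t}g_{t'}\,\sigma_{t',b}(\omega_{t'})\,\xi_{t',i}\Bigr).$$

Let $\bar\xi_{t,b}=\sum_iY_{t,i}\xi_{t,i}/\sum_iY_{t,i}$, with sums over the block. Call trial $t$ *good* if $w_{t,N}\le\ell^{-2}$ and $|\bar\xi_{t,b}|\le\ell^{-2}$ for all $b$. At a good trial, $|g_t+f_t|\le2\ell^{-2}$. With $z=\alpha g_t\sigma_{t,b}(\omega_t)$, we have the identity

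$$\sum_iY_{t+1,i}=(1+\bar\xi_{t,b}\tanh z)\cosh z\,\sum_iY_{t,i}.\tag{A.1}$$

So (4.2) holds at every good trial.

Let $G_t$ be the event that all trials before $t$ are good and $\sum_{t'<t}f_{t'}^2\le L$. It suffices to show that, with probability at most $16/\ell^2$, the event $G_t$ holds and trial $t$ is not good.

By Jensen's inequality, the denominator in the update of EG is at least $e^{-\alpha g_t^2}$. On $G_t$ we have $\sum_{t'<t}g_{t'}^2\le2L+1$, and hence $w_{t,N}\le e^{4L+2}/N\le\ell^{-2}$.

Define $\tilde Y_{t,i}$ like $Y_{t,i}$, with $-f_{t'}$ in place of $g_{t'}$. The value $f_{t'}$ does not depend on the signs drawn at trial $t'$, and $\cosh(2\alpha f)\le e^{8f^2}$. Therefore

$$\mathrm E\Bigl(\tilde Y_{t,i}^2\exp\Bigl(-8\sum_{t'<t}f_{t'}^2\Bigr)\Bigr)\le1.$$

On $G_t$ we have $Y_{t,i}\le2\tilde Y_{t,i}$ and, by (A.1), $\sum_iY_{t,i}\ge n_b/2$. Given the past, the second moment of $\bar\xi_{t,b}$ is $\sum_iY_{t,i}^2/(\sum_iY_{t,i})^2$. It follows that

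$$\mathrm E\bigl(\bar\xi_{t,b}^{\,2}\,\mathbf 1_{G_t}\bigr)\le16e^{8L}/n_b\le16\ell^{-7}.$$

Markov's inequality and a union bound over the at most $\ell$ blocks complete the proof. ∎
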